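# A Short Proof of the Weighted Approximation to the Tail Empirical Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drees, de Haan and Li approximated the tail empirical distribution function of an i.i.d. sample, in a weighted supremum norm, by a Brownian motion plus a bias term. They assume a second order extreme value condition with rate function $A$, suitably chosen normalizing functions, and an intermediate sequence $k_n$ for which $\sqrt{k_n}A(n/k_n)$ is bounded. We give a short proof under the same assumptions. The weighted second order expansion of the tail, on which their proof rests, is replaced by one crude bound obtained from a doubling recursion. The argument does not distinguish between values of the second order parameter $\rho$, and it shows that the weaker weight used in the case $\gamma=\rho=0$ is unnecessary.

*AMS Subject Classification:* primary 62G30, 62G32; secondary 62G10

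*Key words:* domain of attraction, second order condition, tail empirical process, time change, weighted approximation

## 1 Introduction

Many statistics in extreme value theory are functionals of a tail empirical process. Their limit laws can be read off from a Gaussian approximation, provided it holds in a norm that gives enough weight to the largest observations. For uniform samples such approximations are classical (Csörgő and Horváth (1993), Einmahl (1997)). For distributions in a domain of attraction, Drees (1998) treated the quantile function, and Drees, de Haan and Li (2002, 2006) treated the distribution function; see also de Haan and Ferreira (2006, Section 5.1). Our aim is a simpler proof of the main result of Drees, de Haan and Li, their Theorem 2.1. We refer to their paper as DHL and use the numbering of the 2002 preprint.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function (d.f.) $F$ and empirical d.f. $F_n$. Write $\bar F:=1-F$, $\bar F_n:=1-F_n$ and $U(t):=F^{\leftarrow}(1-1/t)$. For $\gamma\in\mathbb R$ put

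$$h(s)=h_\gamma(s):=\frac{s^{-\gamma}-1}{\gamma},\qquad g(x)=g_\gamma(x):=(1+\gamma x)^{-1/\gamma},$$

read as $-\log s$ and $e^{-x}$ if $\gamma=0$. Then $h$ is a decreasing bijection from $(0,\infty)$ onto $I=(x_-,x_+):=\{x:1+\gamma x>0\}$, with inverse $g$. If $\gamma<0$, we set $g(x):=0$ for $x\ge x_+=-1/\gamma$. Given functions $a>0$ and $b$, define

$$Q_t(s):=\frac{U(t/s)-b(t)}{a(t)},\qquad z_t(x):=t\bar F\big(a(t)x+b(t)\big).$$

The d.f. $F$ belongs to the domain of attraction with index $\gamma$ if $Q_t\to h$ as $t\to\infty$ for suitable $a$ and $b$, or equivalently if $z_t\to g$. The second order condition of de Haan and Stadtmüller (1996) adds a rate: for all $v>0$,

$$\frac{U(tv)-U(t)}{\tilde a(t)}=\frac{v^\gamma-1}{\gamma}+\tilde A(t)\int_1^v y^{\gamma-1}\int_1^y u^{\rho-1}\,du\,dy+o(\tilde A(t)).\tag{1.1}$$

Here $\tilde a>0$, the function $\tilde A$ has constant sign and tends to $0$, and $|\tilde A|$ is regularly varying with index $\rho\le0$. Throughout, $k=k_n$ is an intermediate sequence, so $k\to\infty$ and $k/n\to0$.

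By the quantile transformation, the tail empirical d.f. of the $X_i$ is that of a uniform sample, evaluated at $z_{n/k}(x)$. DHL control this time change by a weighted second order expansion of $z_t$ over the whole tail (their Propositions 3.1 and 3.2). That expansion is the main part of their proof, and it requires separate arguments for several combinations of $\gamma$ and $\rho$. The extension by Einmahl et al. (2022) to non-identically distributed observations, with $\rho<0$, also invokes it.

We keep the quantile transformation but use the expansion only on compact sets, where it is an immediate inversion. With $A$ denoting the rate function that belongs to $a$ and $b$, all we need on the rest of the tail is

$$\sup_{x\ge x_0}\big|z_t(x)^p-g(x)^p\big|=O(|A(t)|)\quad\text{for one }p\in(0,1/2).\tag{1.2}$$

This follows by comparing $t$ with $2t$. If $A(n/k)=O(k^{-1/2})$, then (1.2) bounds $z_{n/k}$ by a multiple of $g$ down to the level $g(x)=k^{-1/(2p)}$. This level is $o(1/k)$, so with high probability there are no observations beyond it. The only limit theorem we import is the *unweighted* one for uniform samples.

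Several ingredients are known. The local inversion is the argument of Vervaat (1972). Telescoping along a geometric sequence is a standard device in regular variation (Bingham et al. (1987)), and the maximal inequality of Lemma 4.1 is standard for empirical processes (Shorack and Wellner (1986)). DHL themselves use the absence of observations in the far tail, at the later stage where parameters are estimated (their Lemma 5.4). Bounds related to (1.2) were obtained for twice differentiable $F$ by Raoult and Worms (2003) in the uniform distance, and by Padoan and Rizzelli (2024) in the Hellinger distance. The latter also show that endpoints must be matched when $\gamma<-1/2$, as in condition (B) below.

Section 2 states the results. Section 3 proves (1.2), and Section 4 completes the proof of the main theorem. Section 5, which is not needed for that theorem, applies the same argument to the process with estimated parameters and to the test statistic of DHL.

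## 2 Main results

For i.i.d. random variables $\xi_1,\dots,\xi_n$, uniform on $(0,1)$, let

$$N_n(u):=\frac1k\sum_{i=1}^n 1_{\{\xi_i<ku/n\}},\qquad w_n(u):=\sqrt k\,\big(N_n(u)-u\big),\qquad u\ge0.$$

The classical limit theorem for $w_n$ says that these samples can be constructed together with standard Brownian motions $W_n$ so that

$$\sup_{0\le u\le T}|w_n(u)-W_n(u)|\xrightarrow{P}0\quad\text{for all }T>0.\tag{2.1}$$

It is contained, for instance, in Einmahl (1997, Corollary 3.3). The strict inequality in $N_n$ makes no difference, because $W_n$ is continuous. Fix any such construction, and use the versions $X_i:=F^{\leftarrow}(1-\xi_i)$. Since $X_i>y$ if and only if $\xi_i<\bar F(y)$,

$$\frac nk\bar F_n\Big(a\big(\tfrac nk\big)x+b\big(\tfrac nk\big)\Big)=N_n\big(z_{n/k}(x)\big),\qquad x\in\mathbb R.\tag{2.2}$$

We make two assumptions on $F$, $a$ and $b$.

**(A)** There are a continuous function $K$ on $(0,\infty)$ and a nonvanishing function $A$, with $A(t)\to0$ and $|A|$ regularly varying with index $\rho\le0$, such that

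$$Q_t(s)=h(s)+A(t)K(1/s)+o(A(t))\quad\text{locally uniformly in }s>0.$$

**(B)** If $\gamma\le-1/2$, then $b(t)-a(t)/\gamma$ is constant for large $t$.

Put $\psi(s):=s^{1+\gamma}K(1/s)$.

**Theorem 2.1.** *Let $\gamma\in\mathbb R$, assume (A) and (B), and let $\sqrt kA(n/k)$ be bounded. Then, for all $x_0\in I$ and $\epsilon>0$,*

$$\sup_{x_0\le x<x_+}g(x)^{-1/2+\epsilon}\,\bigg|\sqrt k\Big[\frac nk\bar F_n\Big(a\big(\tfrac nk\big)x+b\big(\tfrac nk\big)\Big)-g(x)\Big]-W_n(g(x))-\sqrt kA\big(\tfrac nk\big)\psi(g(x))\bigg|\xrightarrow{P}0.\tag{2.3}$$

DHL assume (1.1) and state their theorem for particular functions $a$, $b$ and $A$, taken from Drees (1998) and Cheng and Jiang (2001). Their $A$ has the same order as $\tilde A$, and the functions are chosen so that, for each $\delta>0$,

$$\Big|\frac{Q_t(s)-h(s)}{A(t)}-K_{\gamma,\rho}(1/s)\Big|\le\delta s^{-\gamma-\rho}e^{\delta|\log s|}\quad\text{whenever }\min(t,t/s)\ge t_\delta,\tag{2.4}$$

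where

$$K_{\gamma,\rho}(v):=\begin{cases}v^{\gamma+\rho}/(\gamma+\rho),&\rho<0,\ \gamma+\rho\ne0,\\ \log v,&\rho<0,\ \gamma+\rho=0,\\ \gamma^{-1}v^\gamma\log v,&\rho=0\ne\gamma,\\ \tfrac12\log^2v,&\rho=0=\gamma.\end{cases}$$

The inequality (2.4) plays no part in the proof of Theorem 2.1. We quote it only to check that their choice is covered.

**Corollary 2.1** (Theorem 2.1 and Corollary 2.1 of DHL). *Assume (1.1), let $a$, $b$ and $A$ be as in (2.4), and let $\sqrt kA(n/k)$ be bounded.*

*(i) For all $\gamma\in\mathbb R$ and $\rho\le0$, (2.3) holds with $K=K_{\gamma,\rho}$.*

*(ii) If $\gamma=\rho=0$, it also holds with the weight $g(x)^{-1/2+\epsilon}$ replaced by $\big(\max(e^{-x},z_{n/k}(x))\big)^{-1/2+\epsilon}$, or by $(1+|x|)^\tau$ for any $\tau>0$.*

**Remark 2.1.** DHL exclude $\gamma=\rho=0$ from part (i). After their Remark 2.1, they state that the maximum in (ii) cannot be replaced by either of its two terms. Part (i) shows that it can be replaced by $e^{-x}$. This is consistent with their Example 3.1, which concerns the deterministic function $z_t$ at points that lie, with high probability, far beyond the sample maximum.

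Now let $\gamma>-1/2$. As in DHL, consider estimators $\hat\gamma$, $\hat a$ and $\hat b$ such that

$$\sqrt k\Big(\hat\gamma-\gamma,\ \frac{\hat a}{a(n/k)}-1,\ \frac{\hat b-b(n/k)}{a(n/k)}\Big)-\big(\Gamma(W_n),\alpha(W_n),\beta(W_n)\big)\xrightarrow{P}0\tag{2.5}$$

for measurable real functionals $\Gamma$, $\alpha$ and $\beta$. For $0<s\le1$ define

$$\hat Y_n(s):=\sqrt k\Big[\frac nk\bar F_n\big(\hat a\,h_{\hat\gamma}(s)+\hat b\big)-s\Big],$$

$$L_n(s):=-s^{1+\gamma}\big(\beta(W_n)+\alpha(W_n)h_\gamma(s)+\Gamma(W_n)\,\partial_\gamma h_\gamma(s)\big).$$

Written out, $L_n$ is the function $L_n^{(\gamma)}$ of DHL.

**Theorem 2.2.** *Let $\gamma>-1/2$, assume (A) and (2.5), and let $\sqrt kA(n/k)$ be bounded. Then, for all $\epsilon>0$,*

$$\sup_{0<s\le1}s^{-1/2+\epsilon}\big|\hat Y_n(s)-W_n(s)-L_n(s)-\sqrt kA(n/k)\psi(s)\big|\xrightarrow{P}0.\tag{2.6}$$

*If moreover $\sqrt kA(n/k)\to0$, then, for all $\eta>0$,*

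$$\int_0^1\hat Y_n(s)^2s^{\eta-2}\,ds-\int_0^1\big(W_n(s)+L_n(s)\big)^2s^{\eta-2}\,ds\xrightarrow{P}0.\tag{2.7}$$

This contains Proposition 2.1 and Theorem 2.2 of DHL. For $\gamma=\rho=0$ they obtain (2.6) with a logarithmic weight, and (2.7) for $\eta\ge1$.

## 3 A Bound for the Tail of the Distribution Function

Fix $p\in(0,1/2)$. If $\gamma>-1/2$, choose it so that also $p+\gamma>0$. Write $f:=g^p$.

**Proposition 3.1.** *Under (A) and (B), for every $x_0\in I$,*

$$\sup_{x\ge x_0}|z_t(x)^p-f(x)|=O(|A(t)|)\quad\text{as }t\to\infty.$$

The proof uses two elementary lemmas.

**Lemma 3.1.** *Under (A), $z_t(h(s))=s+A(t)\psi(s)+o(A(t))$ locally uniformly in $s>0$.*

**Proof:** For $0<u<t$, the definition of $F^{\leftarrow}$ shows that $u<z_t(x)$ if and only if $Q_t(u)>x$. Fix $\delta>0$ and put $u_\pm:=s+A(t)\psi(s)\pm\delta|A(t)|$. Since $h'(s)=-s^{-\gamma-1}$ and $K$ is continuous, (A) gives

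$$Q_t(u_\pm)=h(s)\mp\delta|A(t)|s^{-\gamma-1}+o(A(t))$$

uniformly for $s$ in a compact subset of $(0,\infty)$. For large $t$ we thus have $Q_t(u_+)<h(s)<Q_t(u_-)$ on that set, and hence $u_-<z_t(h(s))\le u_+$. □

**Lemma 3.2.** *There is a constant $C$ such that*

$$\sup_{x\ge0}|f(\lambda x+\mu)-f(x)|\le C\big(|\lambda-1|+|\mu|\big)$$

*for all $(\lambda,\mu)$ close to $(1,0)$, provided that $\lambda x_++\mu=x_+$ in the case $\gamma\le-1/2$.*

**Proof:** If $\gamma>-1/2$, then $f$ is continuously differentiable on $(x_-,\infty)$, with $f'=-pg^{p+\gamma}$. As $x\to\infty$, this derivative is $O(x^{-1-p/\gamma})$ for $\gamma>0$, exponentially small for $\gamma=0$, and eventually zero for $\gamma<0$. So $(1+|x|)|f'(x)|$ is bounded on $[x_0,\infty)$ for each $x_0\in I$, and the mean value theorem gives the claim.

If $\gamma\le-1/2$, the proviso gives $1+\gamma(\lambda x+\mu)=\lambda(1+\gamma x)$. Hence $f(\lambda x+\mu)=\lambda^{-p/\gamma}f(x)$, and $f\le1$ on $[0,\infty)$. □

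**Proof of Proposition 3.1:** On compact subsets of $I$ the bound follows from Lemma 3.1. It therefore suffices to estimate

$$d(t):=\sup_{x\ge0}|z_t(x)^p-f(x)|.$$

This quantity is bounded for large $t$, because $z_t$ is nonincreasing and $z_t(0)\to1$.

Consider the increasing affine maps

$$\Lambda_t(x):=\frac{a(2t)x+b(2t)-b(t)}{a(t)},\qquad\Lambda(x):=2^\gamma x+h(1/2).$$

Directly from the definitions,

$$\Lambda_t(Q_{2t}(s))=Q_t(s/2),\qquad\Lambda(h(s))=h(s/2),\tag{3.1}$$

$$z_t(\Lambda_t(x))=\tfrac12z_{2t}(x),\qquad g(\Lambda(x))=\tfrac12g(x).\tag{3.2}$$

An affine map is determined by its values at two points. Take $s=1$ and $s=2$ in (3.1), and use (A) and $|A(2t)|=O(|A(t)|)$. This shows that the coefficients of $\Lambda_t$ and $\Lambda$ differ by $O(|A(t)|)$. Equivalently,

$$\Lambda_t(x)=\Lambda(\lambda_tx+\mu_t)\quad\text{with}\quad|\lambda_t-1|+|\mu_t|=O(|A(t)|).$$

If $\gamma\le-1/2$, then $\Lambda$ fixes $x_+$, and by (B) so does $\Lambda_t$. Thus Lemma 3.2 applies to $(\lambda_t,\mu_t)$ for every $\gamma$. Together with (3.2) it gives, uniformly in $x\ge0$,

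$$\big|z_t(\Lambda_t(x))^p-f(\Lambda_t(x))\big|=2^{-p}\big|z_{2t}(x)^p-f(\lambda_tx+\mu_t)\big|\le2^{-p}d(2t)+O(|A(t)|).$$

This bounds $|z_t^p-f|$ on $[\Lambda_t(0),\infty)$. Since $\Lambda_t(0)\to h(1/2)\in I$, the remaining interval $[0,\Lambda_t(0)]$ is covered by Lemma 3.1. Hence there are $C$ and $t_0$ such that

$$d(t)\le2^{-p}d(2t)+C|A(t)|,\qquad t\ge t_0.$$

As $\rho\le0$, we may also assume $|A(2t)|\le2^{p/2}|A(t)|$ for $t\ge t_0$. Iterating $m$ times yields

$$d(t)\le2^{-mp}d(2^mt)+C|A(t)|\sum_{j=0}^{m-1}2^{-jp/2}.$$

Since $d$ is bounded, letting $m\to\infty$ gives $d(t)=O(|A(t)|)$. □

**Remark 3.1.** Functions satisfying (A) and (B) can be obtained from (1.1) without (2.4). Relation (1.1) holds locally uniformly (see, e.g., Omey and Segers (2009, Theorem 4.2)), so $(a,b,A)=(\tilde a,U,\tilde A)$ satisfies (A). This suffices for $\gamma>-1/2$.

For $\gamma\le-1/2$, put $e(t):=b(t)-a(t)/\gamma$. By (3.1), (A) and $A(2t)/A(t)\to2^\rho$, the coefficients of $(\Lambda_t-\Lambda)/A(t)$ converge. So, for some constant $c$,

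$$e(2t)-e(t)=a(t)(\Lambda_t-\Lambda)(x_+)=(c+o(1))a(t)A(t).$$

Moreover $e(2^jt)\to U(\infty)$ as $j\to\infty$, because $U-e=O(a)$ and $a(2t)/a(t)\to2^\gamma<1$. Summation gives

$$\frac{U(\infty)-e(t)}{a(t)A(t)}\to\frac{c}{1-2^{\gamma+\rho}}.$$

Replacing $b$ by $U(\infty)+a/\gamma$ therefore secures (B) and changes $K$ only by a constant.

## 4 Approximation to the Tail Empirical Distribution Function

From now on, a statement such as $V_n(s)=O_P(q_n(s))$ is meant uniformly: the supremum of $|V_n|/q_n$ over the range considered is stochastically bounded. The same convention applies to $o_P$.

**Lemma 4.1.** *For $0<\theta<1/2$ and $T>0$, both $w_n(u)$ and $W_n(u)$ are $O_P(u^\theta)$ on $(0,T]$.*

**Proof:** The process $w_n(u+)/(1-ku/n)$, $0\le u<n/k$, is a martingale with second moment $u/(1-ku/n)$. Once $kT/n\le1/2$, Doob's inequality gives $E\sup_{u\le v}w_n(u)^2\le8v$ for $v\le T$. Splitting $(0,T]$ into dyadic intervals, we obtain

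$$E\sup_{0<u\le T}u^{-\theta}|w_n(u)|\le\sum_{j\ge0}(2^{-j-1}T)^{-\theta}(8\cdot2^{-j}T)^{1/2}<\infty.$$

The same argument applies to the martingale $W_n$. □

**Lemma 4.2.** *Let $S>0$, and let $\zeta_n\ge0$ and $B_n$ be possibly random functions on $(0,S]$ such that*

*(a) $\zeta_n(s)^p-s^p=O_P(k^{-1/2})$ on $(0,S]$;*

*(b) $\sqrt k(\zeta_n(s)-s)-B_n(s)=o_P(1)$ on $[\delta,S]$, for every $\delta\in(0,S)$;*

*(c) $B_n(s)=O_P(s^{1/2})$ on $(0,S]$.*

*Then, for all $\epsilon>0$,*

$$\sup_{0<s\le S}s^{-1/2+\epsilon}\Big|\sqrt k\big(N_n(\zeta_n(s))-s\big)-W_n(s)-B_n(s)\Big|\xrightarrow{P}0.$$

**Proof:** We may assume $\epsilon<1/2$. Put $\theta:=(1-\epsilon)/2$,

$$Y_n(s):=\sqrt k\big(N_n(\zeta_n(s))-s\big)=w_n(\zeta_n(s))+\sqrt k\big(\zeta_n(s)-s\big),$$

and $R_n:=Y_n-W_n-B_n$. By (a), $\zeta_n(s)-s=o_P(1)$ on $(0,S]$. So (2.1), the uniform continuity of Brownian paths on $[0,S+1]$, and (b) give

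$$\sup_{\delta\le s\le S}|R_n(s)|\xrightarrow{P}0\quad\text{for every }\delta\in(0,S).\tag{4.1}$$

Next we show that $Y_n(s)=O_P(s^\theta)$ on $(0,S]$. Let $\sigma_n:=k^{-1/(2p)}$. Then $k\sigma_n\to0$ because $p<1/2$, and (a) implies $\zeta_n(s)=O_P(s\vee\sigma_n)$.

For $s\ge\sigma_n$, Lemma 4.1 therefore gives $w_n(\zeta_n(s))=O_P(s^\theta)$. The mean value theorem for $v\mapsto v^{1/p}$ gives

$$\sqrt k\,|\zeta_n(s)-s|\le p^{-1}(\zeta_n(s)\vee s)^{1-p}\sqrt k\,|\zeta_n(s)^p-s^p|=O_P(s^{1-p})=O_P(s^\theta).$$

For $s<\sigma_n$ we have $\zeta_n(s)=O_P(\sigma_n)$, while $P\{N_n(M\sigma_n)>0\}\le Mk\sigma_n\to0$ for every $M>0$. Hence, with probability tending to one, $N_n(\zeta_n(s))=0$ for all $s<\sigma_n$. On that event, for large $n$,

$$|Y_n(s)|=\sqrt k\,s\le s^{1/2},\qquad s<\sigma_n.$$

This proves the bound on $Y_n$. By Lemma 4.1 and (c), it follows that $M_n:=\sup_{0<s\le S}s^{-\theta}|R_n(s)|$ is stochastically bounded. Finally,

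$$\sup_{0<s\le S}s^{-1/2+\epsilon}|R_n(s)|\le\delta^{\epsilon/2}M_n+\delta^{-1/2+\epsilon}\sup_{\delta\le s\le S}|R_n(s)|.$$

Let $n\to\infty$, using (4.1), and then let $\delta\downarrow0$. □

**Proof of Theorem 2.1:** Substitute $x=h(s)$. By (2.2), the assertion is the conclusion of Lemma 4.2 for

$$S:=g(x_0),\qquad\zeta_n(s):=z_{n/k}(h(s)),\qquad B_n(s):=\sqrt kA(n/k)\psi(s).$$

Since $\sqrt kA(n/k)$ is bounded, Proposition 3.1 gives (a), and Lemma 3.1 gives (b). For (c), divide the inequality $|z_t(h(s))^p-s^p|\le C|A(t)|$ by $|A(t)|$ and let $t\to\infty$ with $s$ fixed. By Lemma 3.1, this yields $p|\psi(s)|\le Cs^{1-p}$ on $(0,S]$, and $1-p>1/2$. □

**Proof of Corollary 2.1:** Restricted to compact sets, (2.4) gives (A). If $\gamma<0$, fix $\delta<-\gamma$ and $t\ge t_\delta$, and let $s\downarrow0$ in (2.4). The right-hand side and $K_{\gamma,\rho}(1/s)$ both tend to $0$, so $b(t)-a(t)/\gamma=U(\infty)$. Thus (B) holds, and (i) follows from Theorem 2.1.

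For $\epsilon\le1/2$, the first weight in (ii) is at most $g(x)^{-1/2+\epsilon}$. For $\epsilon>1/2$ it is bounded, because $z_{n/k}(x)\le z_{n/k}(x_0)\to e^{-x_0}$, and the case $\epsilon=1/2$ of (i) applies. The second weight is $O(g(x)^{-1/4})$ on $[x_0,\infty)$. □

## 5 Estimated Parameters and the Test Statistic: Proofs

Here $\gamma>-1/2$, so (B) is void and $p+\gamma>0$. We need one more Lipschitz estimate. Since $h_c(v)=\int_v^1u^{-c-1}\,du$, we have for $c\in\mathbb R$ and $0<v\le1$

$$0\le v^ch_c(v)\le v^{c\wedge0}|\log v|,\qquad0\le v^c\,\partial_ch_c(v)\le v^{c\wedge0}\log^2v.\tag{5.1}$$

**Lemma 5.1.** *As $c\to\gamma$, $\ \sup_{y\ge0}|g_c(y)^p-g_\gamma(y)^p|=O(|c-\gamma|)$.*

**Proof:** Fix $y\ge0$. The function $c\mapsto v:=g_c(y)$ is continuous, and it vanishes where $1+cy\le0$. Elsewhere $v\in(0,1]$, and differentiating $h_c(v)=y$ gives $\partial_cv=v^{1+c}(\partial_ch_c)(v)$. By (5.1),

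$$|\partial_c(v^p)|\le p\,v^{p+(c\wedge0)}\log^2v.$$

The right-hand side is bounded uniformly for $v\in(0,1]$ and $c$ near $\gamma$. □

**Proof of Theorem 2.2:** Put

$$\hat\lambda:=\frac{\hat a}{a(n/k)},\qquad\hat\mu:=\frac{\hat b-b(n/k)}{a(n/k)},\qquad x_n(s):=\hat\lambda h_{\hat\gamma}(s)+\hat\mu.$$

By (2.5), each of $\hat\gamma-\gamma$, $\hat\lambda-1$ and $\hat\mu$ is $O_P(k^{-1/2})$. By (2.2), relation (2.6) is the conclusion of Lemma 4.2 for

$$S:=1,\qquad\zeta_n(s):=z_{n/k}(x_n(s)),\qquad B_n:=L_n+\sqrt kA(n/k)\psi.$$

We check its three conditions.

(a) Fix $x_0\in(x_-,0)$. With probability tending to one, $x_n(s)\ge\hat\mu\ge x_0$ on $(0,1]$. Applying Proposition 3.1, Lemma 3.2 and Lemma 5.1 in turn, we get

$$\zeta_n(s)^p=f(x_n(s))+O_P(k^{-1/2})=f(h_{\hat\gamma}(s))+O_P(k^{-1/2})=s^p+O_P(k^{-1/2}).$$

(b) On $[\delta,1]$, Taylor's formula, (2.5) and $g'(h(s))=-s^{1+\gamma}$ give

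$$g(x_n(s))=s+k^{-1/2}L_n(s)+o_P(k^{-1/2}).$$

On the same interval, Lemma 3.1 and the continuity of $\psi$ give

$$\zeta_n(s)=g(x_n(s))+A(n/k)\psi(s)+o_P(k^{-1/2}).$$

Together these yield (b).

(c) By (5.1), $L_n(s)=O_P\big(s^{1+(\gamma\wedge0)}(1+\log^2s)\big)=O_P(s^{1/2})$. The bound $\psi(s)=O(s^{1/2})$ was shown in the proof of Theorem 2.1.

This proves (2.6). For (2.7), take $0<\epsilon<\min(\eta,1)/2$. By Lemma 4.1 and (c), $W_n(s)+L_n(s)=O_P(s^{1/2-\epsilon})$. If $\sqrt kA(n/k)\to0$, then (2.6) gives $\hat Y_n(s)=W_n(s)+L_n(s)+o_P(s^{1/2-\epsilon})$. The difference in (2.7) is therefore

$$o_P(1)\int_0^1s^{\eta-1-2\epsilon}\,ds=o_P(1).\qquad\square$$
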